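# Constraint qualification-free optimality conditions with few multipliers for second-order cone programs of small width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a constraint qualification, optimality in a linear second-order cone program with $N$ constraints can be certified by a finite sequence of multipliers. The criterion of Kostyukova and Tchemisova attaches up to $N+1$ vectors to each constraint, and it can need quadratically many nonzero vectors even for banded problems. We relax one sign condition in that criterion and bound the number of vectors in terms of the width $w$, the largest rank of the coupling between an initial segment of the constraints and the rest. At most $6w(w+1)+2$ nonzero vectors per constraint suffice, for every $N$. For $w\ge3$ and $N\ge2w$, the exact worst-case order for certificates of this form is $w\min\{w,\log(N/w)\}$. For fixed width and bounded cone dimensions, we also construct an exact dual that is a second-order cone program and exceeds the input in size by a factor polylogarithmic in $N$. All sizes count real numbers, not bits.

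**Keywords:** second-order cone programming; constraint qualification; optimality conditions; immobile indices; facial reduction; exact duality

**AMS Classification 2010:** 90C25; 90C46; 90C22; 49N15

## 1. Introduction

Linear second-order cone programming (SOCP) is the optimization of a linear function under constraints that place affine images of the variables in Lorentz cones [1]. Large problems of this class are often weakly coupled. In discrete-time control, for example, the number of constraints grows with the horizon, while past and future interact through a state of fixed dimension.

Under a constraint qualification (CQ), the Karush–Kuhn–Tucker (KKT) conditions certify optimality with one multiplier vector per constraint. Without a CQ such vectors may not exist. Kostyukova and Tchemisova [2, Theorem 4] proved an explicit CQ-free criterion that uses $k_0+1$ vectors per active constraint. Here $k_0$ is at most the number of *immobile* constraints, those active on the whole feasible set. A problem with $N$ constraints may thus receive order $N^2$ vectors.

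Such criteria are closely related to the facial reduction of Borwein and Wolkowicz [3] and to the exact duals of Ramana [4], Pataki [5], and Liu and Pataki [6]. Lourenço, Muramatsu and Tsuchiya [7] showed that one reduction step per nonpolyhedral Lorentz cone restores strong duality. The number of steps can be linear in $N$ even for a chain of three-dimensional cones (see [7, 8]). Recently Hu [9], answering a question of Pólik and Terlaky [10], constructed an exact dual using only Lorentz cones. It contains a copy of every cone on each of $2N+1$ levels, so its size is at least quadratic in $N$.

Since the sequence of multipliers cannot be made short, we make it sparse. For problems of width at most $w$, as defined in Section 2, we prove the following.

1. With one sign condition relaxed, the criterion of [2] holds with at most $6w(w+1)+2$ nonzero vectors per constraint and no increase in the bound on $k_0$. A second bound, logarithmic in $N$, also covers problems of bounded treewidth (Theorem 2).
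2. For $w\ge3$ and $N\ge2w$, the worst-case number of nonzero vectors per constraint in such certificates has exact order $w\min\{w,\log(N/w)\}$ (Theorem 3).
3. There is an explicit exact dual in SOCP form in which, for fixed $w$, each constraint occurs on polylogarithmically many levels (Theorem 4).

To our knowledge, no earlier CQ-free criterion gives certificates of linear size for all problems of bounded width, and no earlier exact dual has near-linear size on this class, even for cones of bounded dimension.

The width we use comes from the theory of trellises and subspace arrangements [11, 12]. A related sparsity question for cycle spaces of graphs of bounded pathwidth is studied in [13, 14]. There any basis is allowed, whereas our vectors must satisfy conic conditions that depend on their order.

Section 2 fixes the notation. Section 3 chooses the order in which immobile indices are treated, and Section 4 proves the criterion. Section 5 contains examples and the lower bound. The exact dual is constructed in Section 6, and Section 7 concludes.

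## 2. Problem statement and basic notions

We study the problem

$$\textbf{SOCP}:\qquad \max\ b^\top x\quad\text{s.t.}\quad z(i,x):=A_ix+c(i)\in K_i,\quad i\in I=\{1,\dots,N\},$$

where $x\in\mathbb R^n$, $m_i\ge1$ and $K_i=\{(z_0,z_*)\in\mathbb R\times\mathbb R^{m_i}:\|z_*\|\le z_0\}$. Its feasible set is $X$ and its optimal value is $\mathrm{val}$. The set of immobile indices is

$$I_0=\{i\in I: z(i,x)\notin\operatorname{int}K_i\ \ \forall x\in X\}.$$

The cone $K_i$ is self-dual. Its faces are $K_i$, the boundary rays and $\{0\}$. Put $\mathcal R_i=\operatorname{diag}(1,-1,\dots,-1)$. For nonzero $u\in K_i$, the face $K_i\cap u^\perp$ equals $\{0\}$ if $u$ is interior, and $\mathbb R_+\mathcal R_iu$ otherwise.

A *multiplier* is a family $\pi=(\pi(i)\in\mathbb R^{m_i+1},\ i\in I)$. Its support is $\{i:\pi(i)\neq0\}$. We write

$$A^\top\pi=\sum_{i\in I}A_i^\top\pi(i),\qquad c^\top\pi=\sum_{i\in I}c(i)^\top\pi(i).$$

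Consider multipliers $\pi^0,\dots,\pi^{k_0}$ and an index $i$. The next two conditions are taken to hold if all $\pi^k(i)$ vanish. Otherwise let $u=\pi^\kappa(i)$ be the first nonzero one, and form the numbers

$$u^\top\mathcal R_i\pi^k(i),\qquad k=\kappa,\dots,k_0.\tag{1}$$

- **Condition (A):** $u\in K_i$, and all the numbers (1) are nonnegative.
- **Condition (B):** $u\in K_i$, and the first nonzero number in (1), if there is one, is positive.

Condition (A) is the one used in [2], and it implies (B). Condition (B) is an explicit form of membership in the facial reduction cone of [6]. To see this, set

$$F_i^0=K_i,\qquad F_i^{k+1}=F_i^k\cap\pi^k(i)^\perp.\tag{2}$$

**Proposition 1.** *Condition (B) holds at $i$ iff $\pi^k(i)\in(F_i^k)^*$ for $k=0,\dots,k_0$.*

**Proof.** The zero sequence satisfies both conditions. Otherwise $F_i^\kappa=K_i$, so both require $u\in K_i$. If $u$ is interior, then $u^\top\mathcal R_iu>0$ and $F_i^{\kappa+1}=\{0\}$, and neither condition restricts the later vectors. If $u$ is on the boundary, then $u^\top\mathcal R_iu=0$. The face then remains $\mathbb R_+\mathcal R_iu$ until the first nonzero number in (1) occurs, and it is $\{0\}$ afterwards. Both conditions say that this number is positive. □

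A *certificate* for $x^0\in X$ is a sequence $\pi^0,\dots,\pi^{k_0}$ that satisfies Condition (B) at every index, together with

$$A^\top\pi^k=0\quad(k<k_0),\qquad A^\top\pi^{k_0}=-b,\tag{3}$$

$$z(i,x^0)^\top\pi^k(i)=0\qquad(i\in I,\ 0\le k\le k_0).\tag{4}$$

All vectors at an inactive constraint are then zero. The *load* of the certificate is $\max_i|\{k:\pi^k(i)\ne0\}|$. In these terms, [2, Theorem 4] and the remark following it say that $x^0$ is optimal iff it has a certificate satisfying (A) with $k_0\le|I_0|$.

We now measure the coupling of the constraints. For $S\subset I$, let $\operatorname{Row}(S)$ be the span of the rows of the matrices $A_i$, $i\in S$. Intervals $[a,a']$ always consist of integers. *Gap* $e$ is the place between $e$ and $e+1$, and an interval *crosses* it if it contains both. Put

$$W_e=\operatorname{Row}([1,e])\cap\operatorname{Row}([e+1,N]),\qquad e=0,\dots,N.$$

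Let $w$ and $s$ be positive integers.

- The problem has *width at most $w$* if $\dim W_e\le w$ for all $e$.
- It is *$s$-splittable* if every $S\subset I$ with $|S|\ge2$ has a partition $S=S'\cup S''$ with $|S'|,|S''|\le\frac23|S|$ and $\dim(\operatorname{Row}(S')\cap\operatorname{Row}(S''))\le s$.

Each of these dimensions is at most the number of variables common to the two groups of constraints. Suppose, for instance, that the variables form stage vectors of dimension $d$ and every constraint involves at most two consecutive stages. Numbering the constraints by stages gives width at most $2d$, for any horizon.

A problem of width at most $w$ is $w$-splittable: cut $S$ at its median. Also, if the graph joining variables that share a constraint has treewidth $t$, then the problem is $(t+1)$-splittable. Indeed, attach the constraints as leaves to a tree decomposition of maximum degree three, and cut an edge that leaves at most two thirds of $S$ on each side. The common variables lie in one bag.

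We need one known result, which combines Proposition 2(ii) and Theorem 4 of [7].

**Theorem 1** ([7]). *Let $E_i$ be a face of $K_i$ for each $i\in I$. Suppose that the system $z(i,x)\in E_i$, $i\in I$, is consistent and that $b^\top x$ has finite supremum $v$ on its solutions. Then there is a multiplier $\pi$, with $\pi(i)\in E_i^*$ for all $i$, that satisfies one of the following:*

*(i) $A^\top\pi=0$, $c^\top\pi=0$, and $\pi(j)\neq0$ for some $j$ with $E_j=K_j$ and $m_j\ge2$;*

*(ii) $A^\top\pi=-b$ and $c^\top\pi=v$.*

## 3. An ordering of immobile indices

Assume that $X\ne\emptyset$ and that $\mathrm{val}$ is finite. Fix $x^0\in X$, not necessarily optimal. For a family of faces $E=(E_i)$, define

$$Y=\{\pi:A^\top\pi=0,\ \ z(i,x^0)^\top\pi(i)=0\ \ \forall i\},\qquad \mathcal C(E)=\{\pi\in Y:\pi(i)\in E_i^*\ \ \forall i\}.$$

For $\pi\in Y$, the sum $\sum_iz(i,x)^\top\pi(i)$ vanishes for every $x$. Hence

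$$\pi\in\mathcal C(E),\ \ z(i,x)\in E_i\ \ \forall i\quad\Longrightarrow\quad z(i,x)\in E_i\cap\pi(i)^\perp\ \ \forall i.\tag{5}$$

The *trace* of $\pi\in Y$ at gap $e$ is

$$T_e\pi=\sum_{i\le e}A_i^\top\pi(i)=-\sum_{i>e}A_i^\top\pi(i)\in W_e.$$

Two elements of $Y$ with the same trace at $e$ can be *glued*: the multiplier equal to the first on $[1,e]$ and to the second on $[e+1,N]$ lies in $Y$.

Call an index $j$ *ready* for $E$ if $E_j=K_j$, $m_j\ge2$, and $\pi(j)\ne0$ for some $\pi\in\mathcal C(E)$. Starting from $E_i^0=K_i$, perform the following procedure.

*Iteration # $k$ ($k\ge0$).* If no index is ready for $E^k$, put $k_0=k$ and pass to the Final Step. Otherwise let $j_k$ be the **largest** ready index, and choose $\rho^k\in\mathcal C(E^k)$ with $\rho^k(j_k)\ne0$. Change only one face:

$$E_{j_k}^{k+1}=K_{j_k}\cap\rho^k(j_k)^\perp,\qquad E_i^{k+1}=E_i^k\quad(i\ne j_k).$$

By (5), $z(i,x)\in E_i^k$ for all $x\in X$ and all $i,k$. The indices $j_k$ are therefore immobile. They are also distinct, so

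$$k_0\le|\{i\in I_0:m_i\ge2\}|.\tag{6}$$

*Final Step.* Apply Theorem 1 to $E^{k_0}$. The corresponding system has solution set $X$. In case (i), the nonnegative numbers $z(i,x^0)^\top\pi(i)$ would sum to zero. Then $\pi\in\mathcal C(E^{k_0})$, and some index would be ready. Hence case (ii) holds and gives $\rho^{k_0}$ with

$$\rho^{k_0}(i)\in(E_i^{k_0})^*\ \ \forall i,\qquad A^\top\rho^{k_0}=-b,\qquad c^\top\rho^{k_0}=\mathrm{val}.\tag{7}$$

**Proposition 2.** *If the width is at most $w$, then the sequence $j_0,\dots,j_{k_0-1}$ passes from one side of any given gap to the other at most $2w+1$ times.*

**Proof.** Fix a gap $e$. The subspaces $D_k=T_e(\mathcal C(E^k)-\mathcal C(E^k))$ of $W_e$ are nondecreasing in $k$. Suppose that $j_k\le e<j_{k+1}$. We claim that $T_e\rho^{k+1}\notin D_k$.

Otherwise $T_e(\rho^{k+1}+\pi^-)=T_e\pi^+$ for some $\pi^\pm\in\mathcal C(E^k)$. Glue $\pi^+$ on the left to $\rho^{k+1}+\pi^-$ on the right. Since $E_i^{k+1}=E_i^k$ for $i>e$, the result lies in $\mathcal C(E^k)$. Its component at $j_{k+1}$ is nonzero, because $K_{j_{k+1}}$ is pointed. Thus $j_{k+1}$ was ready for $E^k$, contrary to the choice of $j_k$.

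So every passage from left to right increases $\dim D_k$. There are at most $w$ such passages, and hence at most $w+1$ in the opposite direction. □

## 4. A CQ-free optimality criterion with few nonzero multipliers

We keep the assumptions and notation of Section 3 and replace the multipliers $\rho^k$ by sparse ones.

**Proposition 3.** *In each of the following cases there are $\pi^0,\dots,\pi^{k_0-1}\in Y$ that, followed by $\pi^{k_0}=\rho^{k_0}$, satisfy Condition (B) at every index and have the stated property.*

*(a) If the width is at most $w$, then each $\pi^k$, $k<k_0$, is supported in an interval $C_k\subset I$ containing $j_k$, and every gap is crossed by at most $3w(w+1)$ of these intervals.*

*(b) If the problem is $s$-splittable with $s\le N$, then every index lies in the supports of at most $s+s\lceil\log_{3/2}(N/s)\rceil$ of the multipliers $\pi^k$, $k<k_0$.*

**Proof.** We choose the $\pi^k$ successively, define $F^k$ by (2), and maintain the inclusions $F_i^k\subset E_i^k$. Call $\pi$ a *substitute* at step $k$ if

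$$\pi\in\mathcal C(F^k),\qquad \pi(j_k)-\rho^k(j_k)\perp F_{j_k}^k.$$

The multiplier $\rho^k$ is itself a substitute. If $\pi^k$ is any substitute, then

$$F_{j_k}^{k+1}=F_{j_k}^k\cap\rho^k(j_k)^\perp\subset E_{j_k}^{k+1},$$

so the inclusions persist. By (7) and Proposition 1, every choice of substitutes yields Condition (B). Put

$$Z^k=\{\zeta\in Y:\zeta(i)\perp F_i^k\ \ \forall i\}.$$

These subspaces are nondecreasing in $k$, and $\pi^k\in Z^{k+1}$. Adding an element of $Z^k$ to a substitute at step $k$ gives another substitute.

*Part (a): the construction.* Call a gap $e$ *old* at step $k$ if $T_e\rho^k\in T_eZ^k$. Gaps $0$ and $N$ are old. Let $e'$ be the largest old gap with $e'<j_k$, and let $e''$ be the smallest old gap with $e''\ge j_k$. Put $G_k=[e'+1,e'']$.

Choose $\zeta',\zeta''\in Z^k$ with the same traces as $\rho^k$ at $e'$ and $e''$, respectively. Let $\sigma^k$ equal $\zeta'$ to the left of $G_k$, $\rho^k$ on $G_k$, and $\zeta''$ to the right of $G_k$. By gluing, $\sigma^k\in Y$. All elements of the affine space

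$$\Sigma_k=\sigma^k+Z^k$$

are substitutes, and their components outside $G_k$ are orthogonal to the faces $F_i^k$. Moreover, for every gap $f$,

$$T_f\sigma^k\in T_fZ^k\quad\Longleftrightarrow\quad G_k\text{ does not cross }f.\tag{8}$$

Call an interval $C$ *admissible* if $G_k\subset C\subset I$ and $C$ contains the support of some element of $\Sigma_k$. The interval $I$ is admissible.

The *age* $a_k(f)$ of a gap $f$ is the largest $a\le k+1$ such that the last $a$ intervals among $G_0,\dots,G_k$ all lie on one and the same side of $f$. In particular, it is zero if $G_k$ crosses $f$. Define

$$\operatorname{cost}_k(C)=\sum_{f\text{ crossed by }C}N^{a_k(f)}.$$

Let $C_k$ be an admissible interval of least cost, and choose $\pi^k\in\Sigma_k$ supported in $C_k$. Since $\pi^k\in Z^{k+1}$,

$$\Sigma_k=\pi^k+Z^k\subset Z^{k+1}.\tag{9}$$

*Part (a): the count.* Fix a gap $e$. If $G_k$ crosses $e$, then (8) and (9) give $\dim T_eZ^{k+1}>\dim T_eZ^k$. This happens for at most $w$ steps.

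Divide the other steps into *runs*: maximal sets of consecutive $k$ for which $G_k$ stays on the same side of $e$. Since $j_k\in G_k$, Proposition 2 shows that there are at most $(2w+2)+w$ runs. We claim that in each run at most $w$ intervals $C_k$ cross $e$.

By symmetry, consider a run to the right of $e$. For $k$ in the run, let $r_k$ be the largest index contained in some $G_l$ with $l\le k$ in the run. Define

$$V_k=\{T_e\zeta:\zeta\in Z^k,\ \ \zeta(i)=0\ \ \forall i>r_k\},$$

and define $V_k^+$ in the same way with $Z^{k+1}$ in place of $Z^k$. Along the run,

$$V_k\subset V_k^+\subset V_{k+1}\subset W_e.$$

It suffices to show that $V_k\ne V_k^+$ whenever $C_k$ crosses $e$.

Suppose that $C_k$ crosses $e$, and put $H=[e+1,r_k]\supset G_k$. Let $f$ be a gap crossed by $H$ but not by $C_k$. Then $\max C_k\le f<r_k$. Thus $G_k$ lies to the left of $f$, whereas some earlier $G_l$ of the run contains $r_k>f$. Consequently,

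$$a_k(f)\le k-l<a_k(e).$$

There are fewer than $N$ such gaps, so together they cost less than $N^{a_k(e)}$. As $H$ does not cross $e$, it is cheaper than $C_k$. Hence $H$ is not admissible.

By (8), some $\sigma\in\Sigma_k$ has $T_{r_k}\sigma=0$. Its part on $[r_k+1,N]$, extended by zero, belongs to $Z^k$. After subtracting this part, we may assume that $\sigma$ vanishes to the right of $r_k$. By (9), $T_e\sigma\in V_k^+$.

Suppose that also $T_e\sigma\in V_k$. Subtracting the corresponding $\zeta$ gives an element of $\Sigma_k$ that vanishes to the right of $r_k$ and has zero trace at $e$. Its part on $[1,e]$ belongs to $Z^k$ and can be subtracted as well. The result is supported in $H$, a contradiction. This proves the claim.

Altogether, at most $w+w(3w+2)=3w(w+1)$ intervals $C_k$ cross $e$.

*Part (b).* Split $I$ recursively as in the definition of splittability, stopping at sets of size at most $s$. Call all the sets that arise, including $I$, *clusters*. Each index belongs to one unsplit cluster and to at most $\lceil\log_{3/2}(N/s)\rceil$ split clusters.

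At step $k$, let $S_k$ be the smallest cluster that contains $j_k$ and the support of some substitute. Take that substitute as $\pi^k$. Since the $j_k$ are distinct, an unsplit cluster is chosen at most $s$ times.

For a split cluster $S=S'\cup S''$, consider the vectors

$$p^k=\sum_{i\in S'}A_i^\top\pi^k(i)\in\operatorname{Row}(S')\cap\operatorname{Row}(S''),\qquad S_k=S.$$

Suppose that $p^k=\sum_l\alpha_lp^l$, where the possibly empty sum runs over $l<k$ with $S_l=S$. Then $\pi^k-\sum_l\alpha_l\pi^l$ is a substitute whose restrictions to $S'$ and to $S''$ both lie in $Y$. Its restriction to the part containing $j_k$ is again a substitute, contrary to the choice of $S_k$. So the $p^k$ are linearly independent, and $S$ is chosen at most $s$ times. Summing over the clusters that contain a given index proves (b). □

**Theorem 2.** *[Optimality criterion] A point $x^0\in X$ is optimal in* (**SOCP**) *iff it has a certificate. For an optimal point, the following hold.*

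*(a) If the width is at most $w$, there is a certificate satisfying (6) with load at most*
$$6w(w+1)+2.$$

*(b) If the problem is $s$-splittable with $s\le N$, there is a certificate satisfying (6) with load at most*
$$1+s+s\lceil\log_{3/2}(N/s)\rceil.$$

**Proof.** *Sufficiency.* Take a certificate and $x\in X$. Proposition 1 and repeated use of (5) give $z(i,x)\in F_i^{k_0}$ for all $i$. By (3) and (4),

$$b^\top(x^0-x)=\sum_iz(i,x)^\top\pi^{k_0}(i)\ge0.$$

*Necessity.* Let $x^0$ be optimal, and take a sequence from Proposition 3. Part (a) of that proposition always applies with $w=n$. By (7), the numbers $z(i,x^0)^\top\pi^{k_0}(i)$ are nonnegative and sum to $\mathrm{val}-b^\top x^0=0$. Hence the sequence is a certificate.

In case (a), an interval $C_k$ containing $i$ crosses gap $i-1$, crosses gap $i$, or equals $\{i\}$. The last possibility forces $j_k=i$, so it occurs at most once. Counting $\pi^{k_0}$ as well gives load at most $2\cdot3w(w+1)+2$. In case (b), add one to the bound of Proposition 3(b). □

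### 4.1. A short discussion

Theorem 2 contains the criterion of [2]. Its sufficiency part is more general, because (A) implies (B). For necessity, replace each $\pi^k$ of a certificate by $\sum_{l\le k}\theta^{k-l}\pi^l$. This preserves (3), (4), $k_0$ and the first nonzero vector at each index. For large $\theta$ it yields Condition (A), although sparsity is lost.

The existence of some certificate also follows from [6], and the bound (6) is that of [7]. The new content of Theorem 2 is the bound on the load.

Let $\operatorname{nnz}(A)$ be the total number of nonzero entries of the matrices $A_i$. A certificate of load $\ell$, stored through its nonzero vectors, has at most $\ell\sum_i(m_i+1)$ real entries. It can be checked in

$$O\Big(n+\ell\big(\operatorname{nnz}(A)+\sum_i(m_i+1)\big)\Big)$$

arithmetic operations and comparisons. For bounded width, this is a constant multiple of the cost of checking the KKT conditions.

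## 5. Examples

Both examples build on the familiar chain of parabolas (compare [8]). We maximize $x_M$ subject to

$$P_j:\quad x_j^2\le\ell_j:=x_{j-1}+r_j,\qquad j=1,\dots,M,$$

where $x_0=0$. The $r_j$ are further variables, and the $x_j$ occur in no other constraint. We write $P_j$ as membership of $(1+\ell_j,\,1-\ell_j,\,2x_j)$ in the Lorentz cone. In both examples the origin is the only feasible point.

Consider any certificate for the origin. By (4), its vectors at $P_j$ have the form $\frac12(\lambda_j,-\lambda_j,\nu_j)$. Such a vector contributes the linear form $\lambda_j\ell_j+\nu_jx_j$ to (3). It lies in the cone iff $\lambda_j\ge0$ and $\nu_j=0$.

In every multiplier of the certificate, (3) gives $\nu_j=-\lambda_{j+1}$ for $j<M$. In the last one it also gives $\nu_M=-1$. Let $\kappa_j$ be the first step with a nonzero vector at $P_j$. Working down from $j=M$, we see that these steps exist and that

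$$\kappa_1<\dots<\kappa_M<k_0;\qquad \lambda_j>0\ \text{ and }\ \lambda_l=0\ \ (l>j)\ \text{ at step }\kappa_j.\tag{10}$$

**Example 1.** This example shows that Condition (A) has to be relaxed. With $v_0=0$, add the constraints

$$L_j:\ |v_j-v_{j-1}|\le0,\qquad Q_j:\ |t_j|\le v_j-r_j,\qquad j=1,\dots,M.$$

Here $N=3M$. In the order $L_1,Q_1,P_1,L_2,\dots$ the width is at most $3$.

Since $t_j$ occurs only in $Q_j$, every vector at $Q_j$ has the form $(\mu_j,0)$. Let $\varphi_j$ be the second component of the vector at $L_j$. The equations for the variables $r_j$ and $v_j$ give

$$\mu_j=\lambda_j,\qquad \varphi_i=-\sum_{l\ge i}\mu_l.$$

Under Condition (A), all $\mu_l$ are nonnegative at every step. By (10), step $\kappa_j$ then has $\varphi_i\ne0$ for all $i\le j$. So every certificate allowed in [2] has load at least $M$ and contains at least $M(M+1)/2$ nonzero vectors.

Under Condition (B), load $3$ suffices. At step $j-1$, for $j=1,\dots,M$, take the vector $(2,-1)$ at $L_j$ and set

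$$\lambda_j=\mu_j=\nu_{j-2}=1,\qquad\lambda_{j-1}=\mu_{j-1}=\nu_{j-1}=-1,$$

omitting terms with nonpositive subscripts. At step $M$ take $\nu_M=-1$. All other entries are zero.

**Example 2.** Fix positive integers $d$ and $h$. Introduce variables $v_p\in\mathbb R^d$ for $0<p<2^h$, put $v_0=v_{2^h}=0$, and impose the *links*

$$L_p:\ \|v_p-v_{p-1}\|\le0,\qquad p=1,\dots,2^h.$$

List the $M=d(2^h-1)$ pairs $(p,a)$, with $0<p<2^h$ and $1\le a\le d$, in $h$ rounds. Round $t$ consists of the pairs in which $p$ is an odd multiple of $2^{h-t}$, in lexicographic order. Let $(p_j,a_j)$ be the $j$th pair, and take $r_j$ to be coordinate $a_j$ of $v_{p_j}$.

Number the constraints so that each $L_p$ is followed by the $P_j$ with $p_j=p$, in order of $a_j$, and then by $L_{p+1}$. The two sides of a gap share coordinates of at most one $v_p$. They share $x_j$ only if the gap separates $P_j$ from $P_{j+1}$. This happens at most once within each round and at most $h-1$ times between rounds. Hence the width is at most $d+2h-1$. The number of constraints is at most $(d+1)2^h$.

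Take any certificate. Let pair $j$ belong to round $t$, and put $\delta=2^{h-t}$. At step $\kappa_j$, let $\varphi_p$ be the entry of the vector at $L_p$ that multiplies coordinate $a_j$ of $v_p-v_{p-1}$.

All positions $p$ with $0<|p-p_j|<\delta$ belong to later rounds. By (3) and (10), $\varphi_{p+1}=\varphi_p$ at these positions, while $\varphi_{p_j+1}-\varphi_{p_j}=\lambda_j>0$. Thus $\varphi$ is constant on $[p_j-\delta+1,p_j]$ and on $[p_j+1,p_j+\delta]$, with different values. At least $\delta$ links therefore carry a nonzero vector at step $\kappa_j$.

The steps $\kappa_j$ are distinct, so the $2^h$ links together carry at least

$$\sum_{t=1}^h d\,2^{t-1}\,2^{h-t}=dh\,2^{h-1}$$

nonzero vectors. The load is at least $dh/2$.

**Theorem 3.** *[Sharpness] Let $w\ge3$ and $N\ge2w$. Let $\ell(N,w)$ be the least integer such that every optimal point of every problem with $N$ constraints and width at most $w$ has a certificate of load at most $\ell(N,w)$. Then, with absolute constants,*

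$$\ell(N,w)=\Theta\big(w\min\{w,\log(N/w)\}\big).$$

**Proof.** The upper bound is the smaller of the two bounds in Theorem 2, with $s=w$. For the lower bound, use Example 2 with

$$d=\lfloor w/3\rfloor,\qquad h=\min\{d,\lfloor\log_2(N/w)\rfloor\}.$$

It has width at most $w$ and at most $N$ constraints. Add constraints with $A_i=0$ and $c(i)\in\operatorname{int}K_i$ until there are exactly $N$. Every certificate still has load at least $dh/2$. □

## 6. Optimality conditions based on a small exact dual

The intervals $C_k$ of Proposition 3 depend on the data. To obtain a dual that can be written down without solving any optimization problem, we construct one list of intervals that accommodates all possible choices. The idea is similar in spirit to the universal trees used for parity games [15].

A finite sequence of intervals has *overlap at most $q$* if each gap is crossed by at most $q$ of its members. It is a *chain* if consecutive members intersect. It *fits* in a list of intervals if its members are contained, respectively, in the members of some subsequence of the list.

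Let $D$ be an interval whose size is a power of two. We define lists $\mathcal U(D,q)$ and $\mathcal V(D,q)$. Both are empty if $|D|=1$ or $q=0$. Otherwise let $D'$ and $D''$ be the left and right halves of $D$, and form the concatenations

$$\begin{aligned}\mathcal V(D,q)&=\mathcal V(D',q),\ D,\ \mathcal U(D,q-1),\ D,\ \mathcal V(D'',q),\\ \mathcal U(D,q)&=\mathcal U(D,q-1),\ D,\ \mathcal V(D,q),\ \mathcal V(D,q)^{\rm rev},\ D,\ \mathcal U(D,q-1).\end{aligned}$$

Here "rev" reverses the order of a list.

**Proposition 4.** *Let $|D|=2^h$ with $h\ge1$, and write $\mathcal U(D,q)=(J_1,J_2,\dots)$.*

*(a) Each index lies in at most $2\cdot4^q\binom{h+q-1}{q}-2$ members of the list.*

*(b) Let $C_0,\dots,C_{k_0-1}\subset D$ be intervals with at least two elements each and overlap at most $q$. Then there are positions $\tau(k)$ with $C_k\subset J_{\tau(k)}$ such that $\tau(l)<\tau(k)$ whenever $l<k$ and $C_l\cap C_k\ne\emptyset$.*

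**Proof.** (a) Let $u(h,q)-2$ and $v(h,q)$ be the numbers of members of $\mathcal U(D,q)$ and $\mathcal V(D,q)$ that contain a given index of $D$. Then $u(h,0)=2$ and $v(0,q)=0$. For $h,q\ge1$,

$$v(h,q)=v(h-1,q)+u(h,q-1),\qquad u(h,q)=2u(h,q-1)+2v(h,q).$$

Hence $u(h,q)\le4\sum_{g=1}^hu(g,q-1)$. Induction on $q$ gives $u(h,q)\le2\cdot4^q\binom{h+q-1}{q}$.

(b) We first prove two statements about chains of overlap at most $q$ whose members have at least two elements.

- **(U)** Every such chain in $D$ fits in $\mathcal U(D,q)$.
- **(V)** Let $H_0,\dots,H_{t+1}$ be such a chain. If its inner members $H_1,\dots,H_t$ lie in $D\cap[\min H_0,\max H_{t+1}]$, then they fit in $\mathcal V(D,q)$.

Both are trivial if $q=0$ or $|D|=1$. We use induction on $q$. For fixed $q$, we prove (V) by induction on $|D|$ and then deduce (U).

*Proof of (V).* If all inner members lie in one half of $D$, use the induction hypothesis. Otherwise let $e$ be the middle gap of $D$. Then $\min H_0\le e<\max H_{t+1}$, and some member crosses $e$. Let $H_\alpha$ and $H_\beta$ be the first and last such members, where $0\le\alpha\le\beta\le t+1$.

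The inner members before $H_\alpha$ lie in $D'$. They fit in $\mathcal V(D',q)$, by (V) applied to $H_0,\dots,H_\alpha$. Likewise, the inner members after $H_\beta$ fit in $\mathcal V(D'',q)$.

Together, $H_0,\dots,H_\alpha$ and $H_\beta,\dots,H_{t+1}$ cross every gap of $[\min H_0,\max H_{t+1}]$. So the members strictly between $H_\alpha$ and $H_\beta$ have overlap at most $q-1$ and fit in $\mathcal U(D,q-1)$. The two copies of $D$ receive $H_\alpha$ and $H_\beta$ when these are inner members.

*Proof of (U).* Choose a member with the smallest left endpoint and a member with the largest right endpoint. The part of the chain from one to the other crosses every gap that the whole chain crosses. The parts before and after it therefore have overlap at most $q-1$ and fit in $\mathcal U(D,q-1)$. By (V), the members strictly between the chosen ones fit in $\mathcal V(D,q)$ or in its reversal. The chosen members go to the copies of $D$.

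Now define $\tau(k)$ successively. It is the first position whose interval contains $C_k$ and which exceeds all $\tau(l)$ with $l<k$ and $C_l\cap C_k\neq\emptyset$.

To see that such a position exists, pass from $C_k$ to an earlier intersecting interval with the largest $\tau(l)$, and repeat as long as possible. Read in increasing order of subscripts, the intervals visited form a chain of overlap at most $q$. By (U), it fits in the list. By induction along the chain, this fitting places each earlier member $C_l$ at a position at least $\tau(l)$. The position it gives to $C_k$ therefore meets the requirements. □

To express Condition (B) by convex constraints we adapt a device of Hu [9], which builds on [5]. Fixed linear maps are applied to vectors dominated by the earlier multipliers, and the earlier multipliers are scaled up. As fixed maps we use multiplications by the unit vectors $\epsilon_0,\dots,\epsilon_{m_i}$ in the Jordan product

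$$u\circ v=(u^\top v,\ u_0v_*+v_0u_*).$$

We need two elementary facts. For $u\in K_i$ and any face $F$ of $K_i$,

$$\{u\circ\xi:\xi\in\mathbb R^{m_i+1}\}=(K_i\cap u^\perp)^\perp,\qquad F^*=K_i+F^\perp.\tag{11}$$

For the first, the map $\xi\mapsto u\circ\xi$ is symmetric. Its kernel is the whole space, $\mathbb R\,\mathcal R_iu$ or $\{0\}$, according as $u$ is zero, a nonzero boundary point or interior. The second is trivial for $F=K_i$ and $F=\{0\}$. For a ray it follows by orthogonal projection onto the span of the ray.

Given $N$ and $w$, put

$$h=\lceil\log_2(N+1)\rceil,\qquad q=3w(w+1)+1,\qquad\Lambda=2\cdot4^q\binom{h+q-1}{q}.$$

Intersect the members of $\mathcal U([1,2^h],q)$ with $I$ and append $I$ itself. Denote the resulting list by $J_1,\dots,J_{\tau_0}$. For each $\tau$ and each $i\in J_\tau$, introduce variables $y(\tau,i)$ and $g_a(\tau,i)$, $0\le a\le m_i$, in $\mathbb R^{m_i+1}$. Define

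$$\bar y(\tau,i)=\sum_{\tau'<\tau,\ i\in J_{\tau'}}y(\tau',i),\qquad\psi^\tau(i)=y(\tau,i)+\sum_{a=0}^{m_i}g_a(\tau,i)\circ\epsilon_a,$$

and put $\psi^\tau(i)=0$ for $i\notin J_\tau$. The dual problem is

$$\begin{aligned}\textbf{ED}:\qquad\min\ \ &c^\top\psi^{\tau_0}\\ \text{s.t.}\ \ &A^\top\psi^\tau=0,\quad c^\top\psi^\tau=0\quad(\tau<\tau_0),\qquad A^\top\psi^{\tau_0}=-b,\\ &y(\tau,i)\in K_i,\quad\bar y(\tau,i)\pm g_a(\tau,i)\in K_i\quad(\text{all }\tau,\ i\in J_\tau,\ a).\end{aligned}$$

**Theorem 4.** *[Exact dual] Let* (**SOCP**) *have width at most $w$.*

*(a) Every feasible value of* (**ED**) *is an upper bound for $b^\top x$ on $X$.*

*(b) If $X\neq\emptyset$ and $\mathrm{val}$ is finite, then* (**ED**) *attains the value $\mathrm{val}$. In particular, $x^0\in X$ is optimal iff* (**ED**) *has a feasible point of value $b^\top x^0$.*

*(c) Each index lies in at most $\Lambda$ of the sets $J_\tau$. The problem* (**ED**) *can be written with*
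$$O\Big(n+\Lambda\big(\operatorname{nnz}(A)+\sum_i(m_i+1)^2\big)\Big)$$
*scalar variables, equations and nonzero coefficients. For fixed $w$ and $N\to\infty$, $\Lambda=O((\log N)^{3w(w+1)+1})$.*

**Proof.** (a) Take $x\in X$ and a feasible point of (**ED**), and write $z_i=z(i,x)$. Suppose that $z_i\perp\bar y(\tau,i)$ for all $i\in J_\tau$. This holds for $\tau=1$.

The two numbers $z_i^\top(\bar y\pm g_a)$ are nonnegative and sum to zero, so both vanish. By (11), $z_i$ is orthogonal to $(\bar y\pm g_a)\circ\epsilon_a$, and hence to $g_a\circ\epsilon_a$. Therefore

$$z_i^\top\psi^\tau(i)=z_i^\top y(\tau,i)\ge0.$$

For $\tau<\tau_0$ these numbers sum to zero. So $z_i\perp y(\tau,i)$, and the induction continues. For $\tau=\tau_0$ their sum is $c^\top\psi^{\tau_0}-b^\top x$, which proves (a).

(b) Take $\pi^k$ and $C_k$ from Proposition 3(a). Replace each singleton $C_k=\{j_k\}$ by $\{j_k,j_k+1\}$. As the $j_k$ are distinct, the overlap is now at most $q$. Proposition 4(b) gives positions $\tau(k)$. Put $C_{k_0}=I$ and $\tau(k_0)=\tau_0$.

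Fix $i\in I$ and consider only the steps $k$ with $i\in C_k$. Their positions $\tau(k)$ increase strictly. By Proposition 1 and (11),

$$\pi^k(i)=y^k+\eta^k,\qquad y^k\in K_i,\quad\eta^k\perp F_i^k.$$

Put $u^k=\sum_{l<k}y^l$. Induction in (2) gives $F_i^k=K_i\cap(u^k)^\perp$. By (11), $\eta^k=u^k\circ\xi^k$ for some vector $\xi^k$.

Choose one $\theta\ge1$ that bounds the absolute values of all coordinates $\xi_a^k$, for all $i$ and $k$. Set

$$y(\tau(k),i)=\theta^{k_0-k}y^k,\qquad g_a(\tau(k),i)=\theta^{k_0-k}\xi_a^k\,u^k,$$

and set all other variables to zero. The conic constraints hold, because

$$\bar y(\tau(k),i)\pm g_a(\tau(k),i)=\theta^{k_0-k}\sum_{l<k}(\theta^{k-l}\pm\xi_a^k)\,y^l\in K_i.$$

Moreover, $\psi^\tau=\sum_{k:\,\tau(k)=\tau}\theta^{k_0-k}\pi^k$. For $\tau<\tau_0$ this multiplier lies in $Y$, so it satisfies both homogeneous equations. Finally, $\psi^{\tau_0}=\rho^{k_0}$, and (7) completes the proof of (b).

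(c) The first assertion follows from Proposition 4(a). Treat $\psi^\tau(i)$ and $\bar y(\tau,i)$, for $i\in J_\tau$, as variables, and update $\bar y$ from the previous occurrence of $i$. Omit equations that are identically zero. Each pair $(\tau,i)$ then contributes $O(\operatorname{nnz}(A_i)+(m_i+1)^2)$ to the size. The last assertion follows from the formula for $\Lambda$. □

For fixed width and bounded cone dimensions, the factor of order $N$ in the size of the dual in [9] is thus replaced by a polylogarithmic one. This gain is asymptotic, since $\Lambda$ grows quickly with $w$. If $\Lambda>N+1$, one can use $N+1$ copies of $I$ as the list, with $\tau(k)=k+1$ for $k<k_0$, and the same proof applies.

## 7. Conclusions

The number of nonzero multipliers that a constraint needs in a CQ-free optimality criterion for SOCP is bounded in terms of the width alone, however many reduction steps are required. For bounded width, an optimal point has a certificate that can be checked in linear time. Theorem 3 gives the exact worst-case order of the load for $w\ge3$ and $N\ge2w$. For bounded width and bounded cone dimensions, the same sparsity yields an exact dual in SOCP form of near-linear size.

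These results concern exact real data. They do not bound the bit length of the multipliers or the time needed to find them. We leave open whether the factor $\log N$ in Theorem 2(b) can be removed for bounded treewidth, and whether problems of bounded width have an explicit exact dual in SOCP form of linear size.
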